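# Achievability of the Karhunen–Loève Prediction Exponent for Bandlimited Cyclostationary Signals at Almost Every Timing Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Karhunen–Loève (KL) spectrum of a cyclostationary (CS) signal fixes the geometric mean of its prediction errors, so it only bounds the mean squared error from below. We consider linear estimation of bandlimited CS signals with bounded cyclic spectra, in white noise and with known timing. We prove that the KL bound gives the true exponent of the error at high signal-to-noise ratio (SNR), for every timing phase outside a set of Hausdorff dimension zero. This holds at each instant for any sampling rate, and for the time average under commensurate sampling. The proof rests on an inequality valid at every SNR: the $H^{1/2}$ energy of the log-error, as a function of the timing phase, is at most the number of cyclic harmonics times the information rate. The typical gap to the bound is therefore a factor $\exp O(\sqrt{\ln\mathrm{SNR}})$. For almost every phase, the same exponent governs every fixed prediction horizon, while filtering with fixed latency has no synchronous gain at high SNR. Exceptional phases do exist, even for a standard root-raised-cosine signal.

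## I. Introduction

Digitally modulated signals have second-order statistics that repeat with the symbol clock. A receiver locked to that clock can exploit the resulting spectral redundancy through frequency-shift (FRESH) filters [3]. It is natural to ask how small an error such a receiver can reach when it must operate causally.

For wide-sense stationary (WSS) signals, the Kolmogorov–Szegő formula settles the matter. If the spectrum fills a fraction $B$ of the band, the prediction error in white noise behaves as $\mathrm{SNR}^{-(1-B)}$. This exponent also governs the capacity of noncoherent fading channels [5].

Vilà-Insa and Riba [1], building on [2], carried the formula over to CS signals by replacing the power spectrum with the KL spectrum. The occupied KL band can be much narrower than the occupied Fourier band, so their expression suggests a synchronous gain that grows as a power of the SNR. As they state, however, it is a lower bound. The error varies along the cycle, and the determinant of the cyclic spectrum gives only its geometric mean [4]. The bound says nothing about how the error is distributed over the cycle. With rectangular pulses, for instance, the bound tends to zero while the first sample of each symbol remains unpredictable.

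The individual errors depend on a matrix spectral factorization [6], for which no general closed form is available. The literature on vanishing prediction errors mainly concerns stationary, noiseless data and a finite past [7]. For sampling that is incommensurate with the period, capacity and rate-distortion functions have been studied [8], [9], but these also depend on averaged logarithms. To our knowledge, the achievability of the KL exponent has not been established in either sampling regime.

This paper establishes it without computing a factorization, by studying the error as a function of the timing phase. For bandlimited signals with bounded cyclic spectra, the contributions are the following:

- We bound the $H^{1/2}$ energy of the log-error at every SNR. Without aliasing, the bound is a sum of coherence statistics, whose role was raised as a question in [1].
- We prove that the KL exponent is attained outside a set of phases of dimension zero. For almost every phase, it governs every eigenvalue of the multi-step error covariance.
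- We bound the loss of a FRESH predictor with finitely many branches. We also extend the exponent, in mean square over the phase, to several cycle frequencies and to harmonics that decay faster than exponentially.
- We determine the high-SNR filtering error at any fixed latency, outside the same exceptional set. This corrects the filtering formula of [1] for discrete-time observations.

Section II sets out the model, and Section III proves the main inequality. Sections IV and V treat prediction and filtering. Section VI shows by examples that the restrictions are needed.

*Notation:* $\mathbb T=\mathbb R/\mathbb Z$, and $\mathrm j$ is the imaginary unit. Fourier coefficients are $\hat F_k=\int_{\mathbb T}F(\theta)e^{-\mathrm j2\pi k\theta}d\theta$. For scalar or matrix $F$, the Toeplitz matrix with blocks $\hat F_{a-b}$, $0\le a,b<M$, is $\mathbf T_M(F)$. Matrix inequalities refer to the semidefinite order. The *pivots* of a positive definite matrix are the ratios of its consecutive leading principal minors.

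## II. Preliminary definitions and background

### A. Signal model

We observe $x_\theta(n)=d_\theta(n)+z(n)$, $n\in\mathbb Z$. The noise is white, uncorrelated with the signal, and has variance $1/\rho$. We call $\rho$ the SNR. The timing phase $\theta\in\mathbb T$ is known, all processes have zero mean, and all estimators are linear. For a fixed $\alpha\in\mathbb R$, the signal correlation is

$$
R_\theta(n,m)=\mathrm E[d_\theta(n)d_\theta^*(m)]=\sum_{k\in\mathbb Z}e^{\mathrm j2\pi k(\theta+m\alpha)}\int_0^1S_k(f)e^{\mathrm j2\pi f(n-m)}df. \tag{1}
$$

We assume throughout that the cyclic spectra $S_k$ are 1-periodic, are not all zero, and satisfy $\sum_k\|S_k\|_\infty<\infty$. Then $R_\theta\ge0$ is a bounded operator on $\ell^2(\mathbb Z)$, norm-continuous in $\theta$. Advancing time by one sample replaces $\theta$ with $\theta+\alpha$. The signal has *order* $K\ge1$ if $S_k=0$ for $|k|>K$.

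This model describes $d_\theta(n)=s(n+\theta T)$, where $s$ is a continuous-time CS signal of period $T=1/\alpha$. If the spectrum of $s$ lies in an interval of width $W$, any positive integer $K\ge WT-1$ is an order. Pulse-amplitude modulation (PAM) with up to 100% excess bandwidth has order 1. The samples are CS for rational $\alpha$, and almost CS otherwise.

### B. Prediction error and KL spectrum

Let $v(\theta)$ be the minimum mean squared error (MMSE) in predicting $x_\theta(0)$ from its infinite past. The error at time $n$ is then $v(\theta+n\alpha)$, and we denote its time average by $\mathrm{MMSE}_{\rm p}(\theta)$. Define

$$
u(\theta)\triangleq\ln\big(\rho\,v(\theta)\big),\qquad \mathcal I\triangleq\int_{\mathbb T}u(\theta)\,d\theta,\qquad G\triangleq e^{\mathcal I}/\rho .
$$

By definition,

$$
e^{u(\theta)}=\inf\big\{h^{\rm H}(I+\rho R_\theta)h:\ h\in\ell^2,\ h(0)=1,\ h(n)=0\text{ for }n>0\big\}. \tag{2}
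$$

Hence $u$ is nonnegative, continuous in $(\theta,\rho)$, and nondecreasing in $\rho$ and in $R_\theta$. Its version $u_n$ based on $n$ past samples decreases to $u$.

Let $\mu_N$ be the eigenvalue distribution of an $N\times N$ section of $R_\theta$, averaged over $\theta$. A determinant is the product of its pivots, so

$$
\int\ln(1+\rho\lambda)\,d\mu_N(\lambda)=\frac1N\sum_{n<N}\int u_n\,d\theta\longrightarrow\mathcal I .
$$

The $\mu_N$ are supported on a common compact interval, on which these transforms determine a probability measure. Thus $\mu_N$ converges weakly to a measure $\mu$, the distribution of the KL spectrum. Such limits are classical [13]. By dominated convergence, as $\rho\to\infty$,

$$
\mathcal I=\int\ln(1+\rho\lambda)\,d\mu(\lambda)=(B+o(1))\ln\rho,\qquad G=\rho^{-(1-B)+o(1)}, \tag{3}
$$

where $B\triangleq\mu((0,\infty))>0$ is the occupied KL band. For Gaussian signal and noise, $\mathcal I$ is the phase-averaged information rate.

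### C. Two classical theorems

The *Wiener–Masani formula* [4] concerns a WSS vector process whose spectral matrix $\boldsymbol\Phi$ is bounded and uniformly positive definite. Its one-step error covariance has determinant $\exp\int_0^1\ln\det\boldsymbol\Phi\,df$. This number is also $\lim_N(\det\mathbf T_N(\boldsymbol\Phi))^{1/N}$.

The *strong Szegő theorem*, in Ibragimov's form [11, Ths. 1.1 and 2.4], states that for real continuous $w$,

$$
0\le\ln\det\mathbf T_M(e^w)-M\hat w_0\ \nearrow\ \sum_{k\ge1}k|\hat w_k|^2\qquad(M\to\infty), \tag{4}
$$

whether or not the sum is finite. The sum is the $H^{1/2}$ energy of $w$.

## III. Energy of the log-error

Consider a bank of $M$ frequency shifts,

$$
y_a(n)=e^{-\mathrm j2\pi a(\theta+n\alpha)}x_\theta(n),\qquad 0\le a<M.
$$

If $\theta$ is drawn uniformly, (1) shows that this vector process is WSS. Its spectral matrix is $\rho^{-1}I+\mathbf S_M(f)$, where $[\mathbf S_M(f)]_{a,b}=S_{a-b}(f+a\alpha)$. Put

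$$
\mathcal I_M\triangleq\int_0^1\ln\det\big(I+\rho\,\mathbf S_M(f)\big)\,df .
$$

**Theorem 1** (Energy inequality). *For a signal of order $K$, any $\alpha$ and any $\rho>0$, the sequence $\mathcal I_M-M\mathcal I$ is nondecreasing. Its limit $\mathcal C$ satisfies*

$$
\sum_{k\ge1}k|\hat u_k|^2\ \le\ \mathcal C\ \le\ K\,\mathcal I. \tag{5}
$$

The theorem follows from a statement about finite matrices.

**Lemma 1.** *Let $F(\theta)\ge I$ be an $N\times N$ trigonometric matrix polynomial of degree at most $K$, with pivots $p_n(\theta)$. Then*

$$
\sum_{n=0}^{N-1}\ln\det\mathbf T_M(p_n)\le\ln\det\mathbf T_M(F)\le(M+K)\int\ln\det F\,d\theta .
$$

*Proof:* The quadratic form of $\mathbf T_M(F)$ is $\int h^{\rm H}Fh\,d\theta$, where $h$ is a vector of polynomials of degree below $M$ in $e^{\mathrm j2\pi\theta}$. Group the coefficients by component, and eliminate the components in order. The $n$th Schur complement, evaluated at a polynomial $q$, is the minimum of this form when component $n$ equals $q$ and all later components vanish. For such $h$, we have $h^{\rm H}Fh\ge p_n|q|^2$ pointwise. That Schur complement therefore dominates $\mathbf T_M(p_n)$, which gives the first inequality.

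For the second we use a circulant embedding, a standard device [14]. Let $Q=M+K$ and $\theta_l=\theta+l/Q$. The matrix with blocks

$$
\frac1Q\sum_{l=0}^{Q-1}F(\theta_l)e^{-\mathrm j2\pi(a-b)\theta_l},\qquad 0\le a,b<Q,
$$

is unitarily equivalent to $\mathrm{Diag}(F(\theta_0),\dots,F(\theta_{Q-1}))$. For $a,b<M$ the summand has degree below $Q$, so the leading submatrix is $\mathbf T_M(F)$. The whole matrix dominates $I$, so all its pivots are at least 1. Hence $\ln\det\mathbf T_M(F)\le\sum_l\ln\det F(\theta_l)$. Integration over $\theta$ finishes the proof. ∎

*Proof of Theorem 1:* Let $F$ be the section of $I+\rho R_\theta$ on $\{0,\dots,N-1\}$. Its pivots are $e^{u_n(\theta+n\alpha)}\ge e^{u(\theta+n\alpha)}$. Toeplitz determinants are monotone in the symbol and invariant under its translation. Lemma 1 thus gives

$$
N\ln\det\mathbf T_M(e^u)\le\ln\det\mathbf T_M(F)\le(M+K)\sum_{n<N}\int u_n\,d\theta .
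$$

Up to a unitary change of coordinates, $\mathbf T_M(F)$ is $\rho$ times the covariance of $N$ consecutive outputs of the bank. Dividing by $N$ and applying the Wiener–Masani formula, we obtain

$$
M\mathcal I\le\ln\det\mathbf T_M(e^u)\le\mathcal I_M\le(M+K)\mathcal I. \tag{6}
$$

The increment $\mathcal I_{M+1}-\mathcal I_M$ is the integrated log-pivot of branch $M$. Discarding branch 0 can only increase this pivot, and after the shift $f\mapsto f+\alpha$ it yields the preceding increment. The increments are therefore nonincreasing. By (6) they tend to $\mathcal I$, so $\mathcal I_M-M\mathcal I$ is nondecreasing. Subtracting $M\mathcal I$ in (6) and applying (4) proves (5). ∎

**Corollary 1** (Gap to the KL bound). *For a signal of order $K$, we have $\|u-\mathcal I\|_2^2\le2\mathcal C$. For every $t>0$,*

$$
\mathrm{meas}\{\theta:|\ln(v(\theta)/G)|\ge t\}\le2e^{-t^2/(4\mathcal C)}. \tag{7}
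$$

*If $\alpha$ is rational with denominator $P$ and $0<\delta<1$, then outside a set of phases of measure at most $\delta$,*

$$
\big|\ln(\mathrm{MMSE}_{\rm p}(\theta)/G)\big|\le2\sqrt{\mathcal C\ln(2P/\delta)} .
$$

*Proof:* The first claim follows from Parseval's identity. If $\mathcal C=0$, then $u$ is constant and there is nothing more to prove. Taking $M=1$ and $w=\beta u$ in (4) gives the Lebedev–Milin inequality

$$
\int e^{\beta(u-\mathcal I)}d\theta\le e^{\beta^2\mathcal C},\qquad\beta\in\mathbb R. \tag{8}
$$

Markov's inequality with $\beta=\pm t/(2\mathcal C)$ yields (7). The last claim is a union bound over the $P$ instants of a period. ∎

### A. Relation to coherence

Suppose there is no aliasing: $T>1$, and the spectrum of $s$ lies in $[0,W)$ with $W\le1$. Any other band of that width reduces to this one by a modulation. Let $S^{(k)}$ be the continuous-time cyclic spectra, and take $K\ge WT-1$. For $\sigma\in[0,\alpha)$, define

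$$
[\mathbf S(\sigma)]_{r,c}=S^{(r-c)}(\sigma+r\alpha),\quad0\le r,c\le K,\qquad\mathbf X(\sigma)=I+\rho\,\mathbf S(\sigma).
$$

The coherence matrix between the lowest $l$ sub-bands and the remaining ones is $\mathbf C_l=\mathbf X_{<l}^{-1/2}\mathbf X_{<l,\ge l}\mathbf X_{\ge l}^{-1/2}$, where subscripts select submatrices. Let $\zeta_{\rm p}=e^{\mathcal I-\mathcal I_1}$ be the ratio of $G$ to the error of the WSS predictor.

**Proposition 1** (Coherence form). *Without aliasing,*

$$
\mathcal I=\int_0^\alpha\ln\det\mathbf X\,d\sigma,\qquad
\mathcal C=-\sum_{l=1}^K\int_0^\alpha\ln\det(I-\mathbf C_l\mathbf C_l^{\rm H})\,d\sigma\le K\ln\frac1{\zeta_{\rm p}},
$$

*with equality in the last step if $K=1$.*

*Proof:* See Appendix A. ∎

For integer $T$, this identifies $G$ with the lower bound of [1, Th. 4], and $\zeta_{\rm p}$ with the synchronous gain defined there. By Corollary 1, a nominal gain of $g$ nats is realized up to a root-mean-square deviation of at most $\sqrt{2Kg}$ nats.

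## IV. Asymptotic prediction performance

### A. High SNR regime

**Theorem 2** (Achievability). *For a signal of order $K$ and any $\alpha$, there is a set $\mathcal N\subset\mathbb T$ of Hausdorff dimension zero, invariant under translation by $\pm\alpha$, such that*

$$
v(\theta+n\alpha)=\rho^{-(1-B)+o(1)}\qquad(\rho\to\infty) \tag{9}
$$

*for every $\theta\notin\mathcal N$ and every fixed $n$. Moreover:*

1. *If $\alpha$ is rational and $\theta\notin\mathcal N$, then $\mathrm{MMSE}_{\rm p}(\theta)=\rho^{-(1-B)+o(1)}$.*
2. *If $\alpha$ is irrational, then for every $\theta$ and $\eta>0$, the instants with $|\ln(v(\theta+n\alpha)/G)|\ge\eta\ln\rho$ have upper density at most $\rho^{-\eta^2/(4KB)+o(1)}$.*

*Proof:* See Appendix B. ∎

No smoothness of the cyclic spectra is needed, and aliasing is allowed.

### B. Finite FRESH predictors

Most of the gain, measured in decibels, is available from a number of branches that does not depend on the period.

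**Theorem 3** (Loss with $M$ branches). *For a signal of order $K$ and any $M\ge1$, there are strictly causal time-invariant filters $w_a$ and a nonzero trigonometric polynomial $q$, all independent of $\theta$, such that the predictor*

$$
\widehat x(n)=\frac1{q(\theta+n\alpha)}\sum_{a=0}^{M-1}(w_a*y_a)(n),
$$

*defined away from the zeros of $q$, has an error $\tilde v(\theta+n\alpha)\ge v(\theta+n\alpha)$ satisfying*

$$
\int\ln(\tilde v/v)\,d\theta\le\mathcal C/M .
$$

*Proof:* Draw $\theta$ uniformly. The one-step error covariance of the bank has determinant $\rho^{-M}e^{\mathcal I_M}$, so one of its pivots is at most $Ge^{\mathcal C/M}$. That pivot is the variance of

$$
y_a(0)+\sum_{b<a}q_by_b(0)-\sum_{b<M}(w_b*y_b)(0)
$$

for some $a$ and some strictly causal $w_b$. These filters are square-summable, because the spectral matrix is bounded above and below. The first two terms equal $q(\theta)x_\theta(0)$, where $q$ is monic in $e^{-\mathrm j2\pi\theta}$. Thus

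$$
\int|q|^2\tilde v\,d\theta\le Ge^{\mathcal C/M}. \tag{10}
$$

A monic polynomial has $\int\ln|q|\,d\theta\ge0$, and $\int\ln v\,d\theta=\ln G$. Jensen's inequality gives the claim. ∎

For unaliased signals of order 1, $M$ branches therefore secure at least a fraction $1-1/M$ of the synchronous gain in decibels, averaged over the phase.

### C. Longer horizons

Let $\boldsymbol\Sigma_D(\theta)$ be the error covariance in predicting $x_\theta(0),\dots,x_\theta(D)$ from the samples at negative times. Denote its last diagonal entry by $v^{(D)}(\theta)$.

**Theorem 4** (Multi-step prediction). *Consider a signal of order $K$, any $\alpha$, and a fixed $D\ge0$. There is a constant $C$, depending only on $K$ and $D$, such that whenever $\mathcal I\ge C$,*

$$
0\le\int\ln\big(v^{(D)}/G\big)\,d\theta\le C\,\mathcal I^{2/3}.
$$

*For almost every $\theta$, every eigenvalue of $\boldsymbol\Sigma_D(\theta)$ is $\rho^{-(1-B)+o(1)}$.*

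*Proof:* See Appendix C. ∎

For $\alpha=1/P$, the matrix $\boldsymbol\Sigma_{P-1}$ is the prediction error matrix of the polyphase vector. The Wiener–Masani formula gives its determinant, and Theorem 4 gives the exponent of each eigenvalue.

### D. Several cycle frequencies and unlimited bandwidth

To cover mixtures of signals with unrelated clocks, take $\theta\in\mathbb T^L$, $\alpha\in\mathbb R^L$ and $k\in\mathbb Z^L$ in (1). Section II-B applies unchanged. Order $K$ now means $S_k=0$ for $\|k\|_\infty>K$.

**Theorem 5** (Almost CS signals). *For a signal of order $K$, we have $\|u-\mathcal I\|_2^2\le2LK\mathcal I$. If instead $\|S_k\|_\infty=O(e^{-b\|k\|})$ for every $b>0$, then $\|u-\mathcal I\|_2=o(\ln\rho)$. In both cases,*

$$
\frac{\ln v}{\ln\rho}\longrightarrow-(1-B)\quad\text{in }L^2(\mathbb T^L).
$$

*Proof:* Apply Lemma 1 in $\theta_1$ with the other coordinates $\theta'$ fixed, and integrate over $\theta'$. As in (6),

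$$
\int\ln\det\mathbf T_M\big(e^{u(\cdot,\theta')}\big)\,d\theta'\le(M+K)\mathcal I .
$$

By (4), monotone convergence and Parseval's identity in $\theta'$, we get $\sum_k|k_1||\hat u_k|^2\le2K\mathcal I$. Summing over the $L$ coordinates proves the first claim.

For the second, choose $K=o(\ln\rho)$ with $\sum_{\|k\|_\infty>K}\|S_k\|_\infty\le1/\rho$. Drop these terms from $R_\theta$ and add $\rho^{-1}I$. The result $R'_\theta$ has order $K$ and satisfies $R_\theta\le R'_\theta\le R_\theta+2\rho^{-1}I$. By (2), $0\le u'-u\le\ln3$. Hence

$$
\|u-\mathcal I\|_2\le\ln3+\sqrt{2LK(\mathcal I+\ln3)}=o(\ln\rho).
$$

The last claim follows from (3). ∎

If $1,\alpha_1,\dots,\alpha_L$ are rationally independent, Weyl's equidistribution theorem turns these mean squares over the phase into mean squares over time, for every $\theta$.

## V. Asymptotic filtering performance

We return to $L=1$. Let $\mathrm{mmse}_D(\theta)$ be the error in estimating $d_\theta(0)$ from the samples up to time $D\ge0$. It equals the error in estimating $z(0)$. Writing $R_\theta^{\le D}$ for the section of $R_\theta$ on $\{n\le D\}$, we have

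$$
\rho\,\mathrm{mmse}_D=1-\big[(I+\rho R_\theta^{\le D})^{-1}\big]_{0,0},\qquad\rho\,\mathrm{mmse}_0=1-e^{-u}. \tag{11}
$$

In [1], the time-averaged causal error is given as $\mathcal I/\rho$, through [10, Th. 8]. That theorem concerns continuous-time observations and does not transfer to sampled data. Indeed, the trivial estimate $\widehat d=x$ already has error $1/\rho$. For irrational $\alpha$, Jensen's inequality and (8) show that the time average $\mathrm{MMSE}_{\rm c}$ of the causal error obeys

$$
1-e^{-\mathcal I+\mathcal C}\le\rho\,\mathrm{MMSE}_{\rm c}\le1-e^{-\mathcal I}
$$

for every signal of order $K$. The expression of [1] is the first-order term of this upper bound for small $\mathcal I$.

### A. Synchronous gain at high SNR

**Theorem 6** (Fixed latency). *For a signal of order $K$, every fixed $D\ge0$ and every $\theta\notin\mathcal N$,*

$$
\lim_{\rho\to\infty}\rho\,\mathrm{mmse}_D(\theta)=1 .
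$$

*The same limit holds for the time-averaged error if $\alpha$ is rational and $\theta\notin\mathcal N$, or if $\alpha$ is irrational and $\theta$ is arbitrary.*

*Proof:* The inverse in (11) converges strongly to the projector onto the kernel of $R_\theta^{\le D}$. Suppose this kernel contains some $h\ne0$, whose last nonzero entry is at time $m$. By (2), $e^{u(\theta+m\alpha)}\le\|h\|^2/|h(m)|^2$ for all $\rho$. Since $B>0$, this contradicts (9). The kernel is thus trivial, and the limit follows.

For rational $\alpha$, the time average is a finite sum. For irrational $\alpha$, it equals $\int\mathrm{mmse}_D\,d\theta$ by continuity, and dominated convergence applies. ∎

Noncausal smoothing achieves an error of about $B/\rho$ [1]. When $B<1$, Theorem 6 shows that no part of this improvement over $1/\rho$ survives at high SNR, outside the exceptional phases, unless the latency grows.

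## VI. Illustration and sharpness

We use the following consequence of (2) and the rank-one inversion formula:

$$
R_\theta\ge gg^{\rm H}\quad\Longrightarrow\quad v(\theta)\ge\frac{|g(0)|^2}{1+\rho\sum_{n<0}|g(n)|^2}. \tag{12}
$$

For PAM with uncorrelated unit-power symbols, $g$ can be the sampled pulse of any one symbol.

### A. An exceptional phase

The numerical example of [1] has period $P$, information rate $\mathcal I=P^{-1}\ln(1+P\rho)$, and a pulse proportional to

$$
\frac{\cos(2\pi t/P)}{1-16t^2/P^2}.
$$

Let $P$ be a multiple of 4, and let $\theta=0$. The pulse is even and vanishes at $kP\pm P/4$ for all $k\ne0$. Hence $d(kP+P/4)=d(kP-P/4)$, and one instant per period has $u\le\ln2$.

By the Wiener–Masani formula, the $P$ values of $u$ add up to $P\mathcal I$. One of them is therefore at least $(P\mathcal I-\ln2)/(P-1)$, so

$$
\mathrm{MMSE}_{\rm p}(0)\ge c_P\,\rho^{-1+1/(P-1)}
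$$

with $c_P>0$. For $P=4$, the error decays no faster than $\rho^{-2/3}$, whereas the KL bound decays as $\rho^{-3/4}$. By Theorem 2, almost every known timing offset, however small, restores the exponent $3/4$.

### B. Rare instants can dominate the time average

Take the pulse $\operatorname{sinc}(t)$ and $T>2$, so that $W=1$ and $B=1/T$. With $\tau=\theta T$,

$$
\sum_{n\ne0}\operatorname{sinc}^2(n+\tau)=1-\operatorname{sinc}^2\tau\le4\tau^2 .
$$

By (12), $v\ge1/10$ whenever $\rho\ge8$ and $|\tau|\le\rho^{-1/2}$. For irrational $T$, this gives $\mathrm{MMSE}_{\rm p}\ge\rho^{-1/2}/(5T)$, which exceeds $G$ by a power of $\rho$. Part 1 of Theorem 2 therefore does not extend to irrational $\alpha$.

### C. Exponential decay of the harmonics is not enough

Take the pulse $g(t)=\exp(-t-e^{-t})$ and $T>2$. Its Fourier transform is $\Gamma(1+\mathrm j2\pi f)$, so $\|S_k\|_\infty$ decays exponentially. At most $N/T+1$ symbols lie in a window of length $N$, and the others contribute a bounded trace to its covariance. Hence $B\le1/T$.

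Choose $t$ with $\frac15\ln\rho\le e^{-t}\le\frac14\ln\rho$. For large $\rho$ we have $g(t)^2\ge\rho^{-1/2}$, while $\rho\sum_{m\ge1}g(t-m)^2\to0$ because $2e/5>1$. By (12), $v\ge\rho^{-1/2}/2$ on a set of phases of measure $\ln(5/4)/T$. The conclusion of Theorem 5 fails for this signal.

### D. Sharpness of the bounds

Let $d_\theta(n)=(1-e^{\mathrm j2\pi K(\theta+n\alpha)})a(n)$, with $a$ white and of unit power. Write $\rho=r/(1-r)^2$ with $0<r<1$. Then

$$
\mathcal I=-2\ln(1-r),\qquad u=\mathcal I+\ln|1-re^{\mathrm j2\pi K\theta}|^2,\qquad\mathcal I_M=\ln\det\mathbf T_M(e^u).
$$

The first inequality in (5) is thus an equality. Both of its sides equal $-K\ln(1-r^2)$, which is asymptotic to $K\mathcal I/2$. The second inequality is therefore sharp within a factor of two.

In that example the energy is concentrated near a few phases. Deviations of order $\sqrt{\mathcal I}$ can also occur on a set of fixed measure.

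**Proposition 2** (The square root is necessary). *There are a constant $c_0>0$ and a sequence of signals of order 3, with $\alpha=1/2$ and suitable SNRs, along which $\mathcal I\to\infty$ and*

$$
v(\theta)\ge G\,e^{c_0\sqrt{\mathcal I}}\qquad\text{for all }|\theta|\le1/26 .
$$

*Proof:* See Appendix D. ∎

## VII. Conclusions

For bandlimited CS signals, the KL spectrum determines the high-SNR exponent of linear prediction at almost every timing phase. The reason is that a signal with few cyclic harmonics cannot distribute its log-error very unevenly over the cycle. Without aliasing, spectral coherence bounds the unevenness that remains. At those phases, the synchronous gain in prediction suggested by the KL bound is attained in exponent, while the gain in fixed-latency filtering vanishes.

These results do not give an exact formula at finite SNR, and Corollary 1 is loose when the gain is only a few nats. Proposition 2 uses aliased signals that change with the SNR, so a fixed pulse may approach the bound faster. It also remains open to identify the exceptional phases of practical pulses.

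## Appendix

### A. Proof of Proposition 1

The function $S^{(k)}(f)$ vanishes unless both $f$ and $f-k\alpha$ lie in $[0,W)$. Since $W\le1$, the entry $S_{a-b}(f+a\alpha)$ vanishes unless $f+a\alpha$ and $f+b\alpha$ have the same integer part. The doubly infinite matrix with these entries is therefore block diagonal.

A block starts at index $a$ exactly when the fractional part $\sigma$ of $f+a\alpha$ is below $\alpha$. Up to zero rows and columns, that block is $\mathbf S(\sigma)$. Integration over $f$ gives

$$
\mathcal I_M=\sum_{a\in\mathbb Z}\int_0^\alpha\ln\det\mathbf X_{J(a)}\,d\sigma,\qquad J(a)=\{0\le r\le K:\ 0\le a+r<M\},
$$

where empty determinants equal 1.

For $M>K$, the set $J(a)$ is complete for $M-K$ values of $a$. The other nonempty sets are $\{r<l\}$ and $\{r\ge l\}$ for $1\le l\le K$, and each occurs once. Hence

$$
\mathcal I_M=M\int_0^\alpha\ln\det\mathbf X\,d\sigma+\sum_{l=1}^K\int_0^\alpha\ln\frac{\det\mathbf X_{<l}\,\det\mathbf X_{\ge l}}{\det\mathbf X}\,d\sigma .
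$$

By Theorem 1, the first integral is $\mathcal I$ and the sum is $\mathcal C$. Each ratio equals $1/\det(I-\mathbf C_l\mathbf C_l^{\rm H})$. By Hadamard's inequality, it is at most $\prod_r[\mathbf X]_{r,r}/\det\mathbf X$, with equality if $K=1$. The logarithm of the latter integrates to $\mathcal I_1-\mathcal I$. ∎

### B. Proof of Theorem 2

We adapt Beurling's argument on exceptional sets [12]. Let $\mathcal N_0$ be the Borel set on which $u/\mathcal I$ does not tend to 1, and suppose it has positive dimension. By Frostman's lemma, it carries a probability measure $\nu$ with

$$
A\triangleq\iint\ln\frac2{|1-e^{\mathrm j2\pi(\theta-\theta')}|}\,d\nu\,d\nu<\infty .
$$

Let $\nu_E$ be the restriction of $\nu$ to a Borel set $E$. We have $|1-rw|\ge|1-w|/2$ for $|w|=1$ and $0<r<1$, and the kernel defining $A$ is nonnegative. Thus

$$
\sum_{k\ge1}\frac{r^k}{k}|\hat\nu_E(k)|^2=\iint_{E\times E}\ln\frac1{|1-re^{\mathrm j2\pi(\theta-\theta')}|}\,d\nu\,d\nu\le A .
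$$

Abel summation, the Cauchy–Schwarz inequality and (5) give $|\int_E(u-\mathcal I)\,d\nu|\le2\sqrt{AK\mathcal I}$. Taking $E=\{\pm(u-\mathcal I)\ge\eta\mathcal I\}$ yields

$$
\nu\{|u/\mathcal I-1|\ge\eta\}\le\frac{4\sqrt{AK}}{\eta\sqrt{\mathcal I}} .
$$

Choose $\rho_m$ with $\mathcal I(\rho_m)=m^4$. By the Borel–Cantelli lemma, $u/\mathcal I\to1$ along $\rho_m$ for $\nu$-almost every $\theta$. Both $u$ and $\mathcal I$ are nondecreasing in $\rho$, and $(m+1)^4/m^4\to1$. The convergence therefore holds along all $\rho$, which contradicts $\nu(\mathcal N_0)=1$.

The countable union $\mathcal N=\bigcup_{n\in\mathbb Z}(\mathcal N_0+n\alpha)$ also has dimension zero. With (3), this proves (9). Part 1 follows because the time average has finitely many terms.

For Part 2, the upper density of visits of an irrational rotation to a closed set is at most the measure of that set. Apply (7) with $t=\eta\ln\rho$ and $\mathcal C\le K(B+o(1))\ln\rho$. ∎

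### C. Proof of Theorem 4

Implied constants depend only on $K$ and $D$, and $\mathcal I$ is large. We show that the first taps of the filter in Theorem 3 are not too large, so that the filter can be iterated. The argument is a noncommutative variant of Mahler's coefficient bound [17].

*Step 1: the filter.* Take $M=\lceil\mathcal I^{1/3}\rceil$ in (10), and truncate the filters at the cost of a factor $e$. With $c_n=e^{-\mathrm j2\pi(\theta+n\alpha)}$, we obtain a finite sum

$$
\varepsilon(n)=(Hx_\theta)(n)=\sum_{m\ge0}h_m(c_n)x_\theta(n-m),\qquad\int\mathrm E|\varepsilon(0)|^2d\theta\le Ge^{1+K\mathcal I/M}. \tag{13}
$$

Each $h_m$ is a polynomial of degree below $M$, and $h_0$ is monic. Put $a_m=\ln\|h_m\|_2$, so that $a_0\ge0$. The noise alone contributes $\rho^{-1}\sum_m\|h_m\|_2^2$ to (13). Hence $a_m\le A\triangleq(K+1)\mathcal I$.

*Step 2: an upper bound on its determinant.* Consider the bounded measurable operator families satisfying $X_{\theta+\alpha}(n,m)=X_\theta(n+1,m+1)$. They form a finite von Neumann algebra with trace $\operatorname{tr}X=\int X_\theta(0,0)\,d\theta$. Its Fuglede–Kadison determinant $\Delta(X)=\exp\operatorname{tr}\ln|X|$ has these properties [15], [16]:

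- It is multiplicative and invariant under adjoints.
- $\Delta(X)\le\operatorname{tr}X$ for $X\ge0$, and $\Delta(X)\ge1/\|X^{-1}\|$ for invertible $X$.
- $\ln\Delta(X(\zeta))$ is subharmonic when $X(\zeta)$ is a polynomial in $\zeta$.

By (1), $|R_\theta(n,m)|$ is dominated by a square-summable function of $n-m$. The block of $R_\theta$ linking an interval of length $N$ to its complement thus has squared Hilbert–Schmidt norm $o(N)$. Consequently, the moments of $\mu_N$ tend to $\operatorname{tr}R^p$, and $\Delta(\rho^{-1}I+R)=G$. It follows that

$$
\Delta(H)^2G\le\operatorname{tr}\big(H(\rho^{-1}I+R)H^{\rm H}\big)\le Ge^{1+K\mathcal I/M},
$$

so $\ln\Delta(H)\le O(\mathcal I^{2/3})$.

Let $H(\zeta_1,\zeta_2)$ be the filter with taps $\zeta_2^mh_m(\zeta_1c_n)$. Rotating $\zeta_1$ translates $\theta$, and rotating $\zeta_2$ conjugates by a modulation. Neither operation changes $\Delta$. A radial subharmonic function is nondecreasing in the radius, so

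$$
\ln\Delta\big(H(r,e^{-y})\big)\le\ln\Delta(H)\le O(\mathcal I^{2/3}),\qquad0<r\le1,\ y\ge0. \tag{14}
$$

*Step 3: one tap dominates.* Let $\Phi(y)=\max_m(a_m-my)\ge0$ and $Y=C_1\mathcal I^{2/3}$. For $y\ge Y$, a maximizing index is at most $A/Y$. Thus $[Y,2Y]$ contains an interval of length $2\gamma=Y^2/(A+Y)$ on which a single index $m_0$ is maximizing. Let $y$ be its midpoint. Comparison at the two endpoints gives

$$
a_m-my\le\Phi(y)-\gamma|m-m_0|\qquad\text{for all }m. \tag{15}
$$

By choosing $C_1$ large, we can make $\gamma/M$ exceed any given constant for all large $\mathcal I$.

Next, for any polynomial $p(c)=b\prod_i(c-z_i)$ of degree below $M$, there is an $r\in[\frac12,1]$ with

$$
\min_{|c|=r}|p(c)|\ge e^{-C_0M}\|p\|_2,
$$

where $C_0$ is absolute. To see this, use $|c-z_i|\ge|r-|z_i||$. The average of $\ln|r-|z_i||$ over $r\in[\frac12,1]$ is at least $\ln\max(1,|z_i|)$ minus an absolute constant. Finally, $\|p\|_2\le2^M|b|\prod_i\max(1,|z_i|)$.

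Apply this to $h_{m_0}$. The $m_0$th term of $H(r,e^{-y})$ is then a weighted shift whose weights have modulus at least $e^{\Phi(y)-C_0M}$. By (15), the other terms have total norm at most $4\sqrt M\,e^{\Phi(y)-\gamma}$. For large $C_1$, this is below half the preceding bound. Hence $H(r,e^{-y})$ is invertible, with determinant at least $\frac12e^{\Phi(y)-C_0M}$. By (14), $\Phi(y)=O(\mathcal I^{2/3})$, and so

$$
a_m\le\Phi(y)+2mY=O(\mathcal I^{2/3}),\qquad0\le m\le D. \tag{16}
$$

*Step 4: iteration.* Put $\omega_n=\sqrt{v^{(n)}/G}$. Project the identity in (13) onto the orthogonal complement of the samples at negative times. This gives

$$
|h_0(c_n)|\,\omega_n\le\sqrt{\mathrm E|\varepsilon(n)|^2/G}+\sum_{m=1}^n|h_m(c_n)|\,\omega_{n-m}.
$$

Write $\ln^+=\max(\ln,0)$. By (13), (16) and Jensen's inequality, the integrals of $\ln^+(\mathrm E|\varepsilon(n)|^2/G)$ and of $\ln^+|h_m|$, $m\le D$, are $O(\mathcal I^{2/3})$. So is the integral of $\ln^+(1/|h_0|)$, since $\int\ln|h_0|\ge0$. Induction on $n$ yields $\int\ln^+\omega_D\,d\theta=O(\mathcal I^{2/3})$. Together with $v^{(D)}(\theta)\ge v(\theta+D\alpha)$, this proves the first claim.

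The nonnegative function $\ln(v^{(D)}(\theta)/v(\theta+D\alpha))$ therefore exceeds $\eta\mathcal I$ on a set of measure $O(\eta^{-1}\mathcal I^{-1/3})$. These measures are summable along $\mathcal I=m^4$, and $\rho v^{(D)}$ is nondecreasing in $\rho$. As in Appendix B, $v^{(D)}=\rho^{-(1-B)+o(1)}$ almost everywhere. The same holds for each shorter horizon, and hence for the trace of $\boldsymbol\Sigma_D$. By (9), its determinant is

$$
\prod_{n=0}^Dv(\theta+n\alpha)=\rho^{-(D+1)(1-B)+o(1)}.
$$

The trace bounds every eigenvalue from above, and the determinant then bounds each from below. ∎

### D. Proof of Proposition 2

Let $N$ be a large integer, $\Lambda=e^{N/2}$ and $c=e^{\mathrm j2\pi\theta}$. Let $\psi(t)$ be $t$ times the $N$th Taylor polynomial of $t^{-3/2}$ at $t=1$. The $m$th Taylor coefficient has modulus at most $m+1$. Hence $\psi(0)=0$, and $|\psi(t)|\le e^{O(N^2)}$ for $|t|\le\Lambda$. For $|\theta|\le1/26$ we have $|c^2-1|\le1/2$, so

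$$
|1-c\,\psi(c^2)|\le1/\Lambda. \tag{17}
$$

Take $\delta>0$ sufficiently small in terms of $N$. Let $\varphi$ be the outer function on the unit disc with $\varphi(0)>0$, whose modulus is $\Lambda$ on the right half-circle and $\delta/\Lambda$ on the left one. The product $\varphi(w)\varphi(-w)$ is outer with constant modulus. It therefore equals $\delta$, and $\varphi(0)=\sqrt\delta$.

Represent sequences by $\xi(w)=\sum_n\xi_nw^n$, and define

$$
(A_\theta\xi)(w)=\big(c^2-\varphi(-w)\big)\big[\xi(w)-c\,\psi(\varphi(w))\,\xi(-w)\big].
$$

The map $\xi(w)\mapsto c\,\xi(-w)$ is modulation by $e^{\mathrm j2\pi(\theta+n/2)}$, and its square is multiplication by $c^2$. Thus $R_\theta=A_\theta A_\theta^{\rm H}$ has the form (1), with $\alpha=1/2$ and order 3.

*The information rate.* On the pair $(\xi(w),\xi(-w))$, $|w|=1$, the operator acts as a $2\times2$ matrix $\mathbf A(w)$ of norm at most $e^{O(N^2)}$. Its determinant is

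$$
(c^2-\varphi(w))(c^2-\varphi(-w))\big(1-c^2\psi(\varphi(w))\psi(\varphi(-w))\big).
$$

For small $\delta$, this has modulus in $[\Lambda/2,2\Lambda]$. Set $\rho=\operatorname{ess\,sup}_{w,\theta}\|\mathbf A(w)\|^2$. Both singular values of $\mathbf A$ are then at least $\rho^{-1/2}$, so

$$
\rho^2|\det\mathbf A|^2\le\det(I+\rho\mathbf A\mathbf A^{\rm H})\le4\rho^2|\det\mathbf A|^2 .
$$

By the Wiener–Masani formula, $u(\theta)+u(\theta+\frac12)$ is the mean over $w$ of the logarithm of the middle term. Therefore

$$
\mathcal I=\ln\rho+\ln\Lambda+O(1),
$$

which tends to infinity and is $O(N^2)$.

*The error on the arc.* Fix $|\theta|\le1/26$. Factor $c^2-\varphi=b\,o$, with $b$ inner and $o$ outer. Then $|o(0)|\ge\sqrt\Lambda/2$. Consider the polynomial

$$
Q(t)=1+\kappa t-c\,\psi(t)(1+\kappa\delta/t).
$$

By (17), there is a $\kappa$ with $|\kappa|\le2/\Lambda$ for which $Q(c^2)=0$. Write $Q(t)=(c^2-t)Q_1(t)$. The input

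$$
\xi(w)=\frac{1+\kappa\varphi(w)}{b(w)b(-w)}
$$

has $\|\xi\|_2\le3$. Since $\varphi(-w)=\delta/\varphi(w)$, its output is

$$
(A_\theta\xi)(w)=o(w)\,o(-w)\,Q_1(\varphi(w)).
$$

This function is bounded and analytic in the disc, so the output vanishes at negative times.

As $\delta\to0$, we have $|Q_1(\sqrt\delta)|\to1$ uniformly on the arc. The output at time zero thus has modulus at least $\Lambda/8$. Applying (12) to $g=A_\theta\xi/3$ gives $v(\theta)\ge\Lambda^2/576$. Hence

$$
u(\theta)-\mathcal I\ge N/2-O(1)\ge c_0\sqrt{\mathcal I}
$$

for all large $N$. ∎
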